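# A Sharp NP-Hardness Threshold for Stable Sparse Signal Reconstruction under an ℓ₁- and ℓ₂-Norm Null Space Condition

Claude

*Autonomous unpublished manuscript*

Nonconvex penalties such as $\lambda\|x\|_1-\tau\|x\|_2$ are meant to reconstruct more signals than basis pursuit while remaining tractable. We study this tradeoff through the minimum $\Delta$ of $\|v\|_1^2/\|v\|_2^2$ over the null space of the measurement matrix. It is known that stable reconstruction at sparsity $K$ is possible when $\Delta>2K$, and that basis pursuit achieves it when $\Delta>4K$. Firstly, we prove that 4 is the exact computational threshold for worst-case matrices. For every fixed $\epsilon\in(0,1)$, unless NP = RP, no polynomial-time decoder is stable on all matrices with $\Delta\ge(4-\epsilon)K$. Even normalized error $1-\epsilon$ is unattainable, for binary signals with an arbitrarily small fixed relative $\ell_1$ tail. Secondly, the global minimizer of the joint penalty with $\tau/\lambda=\sqrt K$ does reconstruct these signals accurately. Finally, we prove that $\Delta$ is NP-hard to approximate within any constant factor, under deterministic reductions.

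## 1. Introduction

Compressive sensing [1, 2] seeks a signal $x\in\mathbb R^N$ from measurements

$$y=Ax,\qquad A\in\mathbb R^{M\times N}. \tag{1}$$

Signals are seldom exactly sparse. Let $\sigma_K(x)_1$ be the $\ell_1$ distance from $x$ to the set of $K$-sparse vectors. A decoder is called *stable* if there is a constant $C$ such that, for every $x$, its output satisfies

$$\|\hat x-x\|_2\le C\,\frac{\sigma_K(x)_1}{\sqrt K}. \tag{2}$$

The standard decoder is basis pursuit,

$$P_1:\quad \min_x\ \|x\|_1\quad\text{s.t. } Ax=y. \tag{3}$$

Liu, Chen, Zhou, and Li [3] studied the joint model

$$P_{1,2}:\quad \min_x\ \lambda\|x\|_1-\tau\|x\|_2\quad\text{s.t. } Ax=y \tag{4}$$

with $\lambda,\tau>0$, whose case $\lambda=\tau$ appears in [4]. Their aim was to combine the power of nonconvex penalties with the tractability of $P_1$. Their sparsity condition, however, is more demanding than that of $P_1$. Both programs are governed by the spherical section constant

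$$\Delta(A)=\min_{0\ne v\in\ker A}\frac{\|v\|_1^2}{\|v\|_2^2}. \tag{5}$$

The related results fall into three groups.

*(i) Recovery Guarantees.* Basis pursuit satisfies (2) when $\Delta>4K$ [5, 6]. The combinatorial decoder of [7] does so when $\Delta>2K$. In both cases $C$ depends only on $\Delta/K$. Global minimization of $\ell_1-\ell_2$ is at least as good as $P_1$ for uniform exact recovery [8]. For the ratio $\ell_1/\ell_2$, [9] obtains exact recovery when $\Delta>9K$.

*(ii) Hardness of Reconstruction.* Finding a sparsest solution is NP-hard [10], and so is solving $P_{1,2}$ with $\lambda=\tau$ [11]. Computational lower bounds for sparse regression with poorly conditioned designs are given in [12, 13]. Reference [14] proves hardness within the unique decoding radius for lattices and binary codes. These results do not locate the threshold in terms of $\Delta$.

*(iii) Concentrated Vectors in Subspaces.* Computing null space and restricted isometry constants exactly is NP-hard [15]. For the ratio $\ell_4/\ell_2$, constant-factor hardness was obtained in [16] under the exponential time hypothesis. The smallest support of a nonzero vector in a real subspace is NP-hard to approximate within any constant [17]. That work singles out the analytic versions, in which a ratio of norms replaces the support size, as apparently beyond existing techniques. The difficulty is that a few very large entries can dominate the $\ell_2$-norm while being invisible to tests that average over coordinates.

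We show that the constant 4 attained by basis pursuit cannot be improved by any polynomial-time stable decoder, unless NP = RP. The same construction gives what is, to our knowledge, the first constant-factor NP-hardness of approximating $\Delta$. The main new tool is Lemma 7, a linear system in which bounded vectors have certificates of small $\ell_1$-norm, while vectors with much energy in large entries do not.

Several ingredients come from earlier work. The polynomial encoding and its test follow [18, 19], and signed combinations of local polynomials were used in [20]. Lemma 7 combines sampling at many scales, as in [21], with the fourth moment method [22]. It was suggested by the geometry of random sign polytopes [23].

Section 2 gives the reconstruction guarantees, and Section 3 proves the hardness theorems from one lemma. Section 4 constructs the hard instances, and Section 5 concludes. The algebraic part of the construction is in the Appendix.

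## 2. The Sparse Signal Recovery Model

### 2.1. Problem Reformulation

**Definition 1.** For a subspace $V\subseteq\mathbb R^N$, let $\Delta(V)$ be the minimum of $\|v\|_1^2/\|v\|_2^2$ over nonzero $v\in V$, with $\Delta(\{0\})=\infty$. Thus $\Delta(A)=\Delta(\ker A)$.

For fixed $x$, the values of the objective of (4) at $x+v$ and at $v$ differ by a bounded amount. By homogeneity, a feasible instance of $P_{1,2}$ is therefore bounded below exactly when

$$\tau/\lambda\le\sqrt{\Delta(A)}. \tag{6}$$

Computing $\Delta$ is thus the same as finding the admissible range of weights. In all complexity statements, $A$ and $y$ are rational and are part of the input.

### 2.2. Reconstruction Error Analysis

Parts (a) and (b) below are known [5–7]. Part (c) shows that the joint model passes below $4K$ for nearly flat signals.

**Proposition 2.** *Let $y=Ax$ and $\Delta=\Delta(A)$.*

*(a) If $\Delta>4K$, every solution of $P_1$ satisfies $\|\hat x-x\|_2\le 2\sigma_K(x)_1/(\sqrt\Delta-2\sqrt K)$.*

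*(b) If $\Delta>2K$, every feasible minimizer of $\sigma_K(\cdot)_1$ satisfies $\|\hat x-x\|_2\le 2\sigma_K(x)_1/(\sqrt\Delta-\sqrt{2K})$.*

*(c) Let $x=x^0+w$, where $x^0$ has exactly $K$ nonzero entries, all of equal magnitude. If $\Delta>25K/9$ and $\tau/\lambda=\sqrt K$, then $P_{1,2}$ has a solution, and every solution satisfies*

$$\|\hat x-x\|_2\le\frac{2(\|w\|_1+\sqrt K\|w\|_2)}{\sqrt\Delta-\frac53\sqrt K}. \tag{7}$$

*Proof.* Put $v=\hat x-x$. We may assume $v\neq0$, so that $\sqrt\Delta\|v\|_2\le\|v\|_1$.

For (a), let $S$ index the $K$ largest entries of $x$. From $\|\hat x\|_1\le\|x\|_1$ we get $\|v\|_1\le2\|v_S\|_1+2\sigma_K(x)_1\le2\sqrt K\|v\|_2+2\sigma_K(x)_1$.

For (b), splitting off the $K$ largest entries of both $x$ and $\hat x$ gives $\|v\|_1\le\sqrt{2K}\|v\|_2+2\sigma_K(x)_1$.

For (c), put $J(z)=\|z\|_1-\sqrt K\|z\|_2$. This function is coercive on the feasible set because $\Delta>K$. After scaling and changing signs, $x^0$ is the indicator of a set $S$. Let

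$$t=\frac{\|v\|_2}{\sqrt K},\qquad b=\frac1K\sum_{i\in S}\min\{\max(-v_i,0),1\}\le\min\{1,t\}.$$

Then $\|x^0+v\|_1=\|v\|_1+K(1-2b)$ and $\sum_{i\in S}v_i\le K(t-2b)$. Hence $\|x^0+v\|_2^2\le K((1+t)^2-4b)$. Also $1+\frac53t-2b\ge0$, and

$$\left(1+\tfrac53t-2b\right)^2-\left((1+t)^2-4b\right)=\left(\tfrac43t-2b\right)^2+\tfrac43t(1-b)\ge0.$$

It follows that

$$J(x^0+v)\ge\|v\|_1-\tfrac53\sqrt K\|v\|_2. \tag{8}$$

Adding $w$ changes $J$ by at most $\|w\|_1+\sqrt K\|w\|_2$. Since $J(x+v)\le J(x)$ and $J(x^0)=0$, the left side of (8) is at most twice this amount. This proves (7). □

## 3. Limits of Efficient Signal Recovery

### 3.1. Stable Signal Recovery

Call $x$ a *$(K,\eta)$-signal* if $x=x^0+w$, where $x^0\in\{0,1\}^N$ has exactly $K$ ones, $w$ vanishes on the support of $x^0$, and

$$\|w\|_1\le\eta K,\qquad \|w\|_2\le\eta\sqrt K. \tag{9}$$

**Theorem 3.** *Fix $\epsilon,\eta\in(0,1)$. Consider inputs $(A,y,K)$ such that*

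$$\Delta(A)\ge(4-\epsilon)K \tag{10}$$

*and $y=Ax$ for a $(K,\eta)$-signal $x$. Unless NP = RP, no randomized polynomial-time algorithm returns on every such input, with probability at least $2/3$, a vector satisfying*

$$\|\hat x-x\|_2\le(1-\epsilon)\|x\|_2. \tag{11}$$

*In particular, unless NP = RP, no such algorithm achieves (2), with any fixed $C$, on all matrices satisfying (10).*

*Proof.* We use the following lemma, which is proved in Section 4.

**Lemma 4.** *Fix $\rho\in\{1/2,1/4,1/8,\dots\}$ and a rational $\eta\in(0,1)$. From a 3-CNF formula $\varphi$ one can compute, in deterministic polynomial time, a positive integer $K$, a rational subspace $V\subseteq\mathbb R^N$, and a rational linear functional $m$ with these properties.*

*(a) If $\varphi$ is satisfiable, then $V$ contains a $(K,\eta)$-signal $x$ with $m(x)=1$.*

*(b) If $\varphi$ has exactly one satisfying assignment, then $\Delta(V\cap\ker m)\ge4(1-\rho)K$.*

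*(c) If $\varphi$ is unsatisfiable, then $\Delta(V)\ge K/\rho$.*

By the theorem of Valiant and Vazirani [24], NP = RP if some randomized polynomial-time test rejects every unsatisfiable 3-CNF formula and accepts every uniquely satisfiable one with probability at least $1/2$. We build such a test from an algorithm achieving (11).

Decrease $\eta$ to a rational number, and apply Lemma 4 with $\rho<\epsilon/4$. Let $Ax=y$ consist of the equations defining $V$ together with $m(x)=1$. Run the algorithm for its polynomial time bound, and reject unless it returns a nonzero vector $\hat x$. Then solve the linear program

$$\Lambda=\max\{\langle\hat x,v\rangle:\ v\in V,\ \|v\|_1\le2K\}, \tag{12}$$

and accept if $\Lambda^2\ge\epsilon K\|\hat x\|_2^2$.

Suppose that $\varphi$ is uniquely satisfiable. By (a) and (b), the input satisfies the hypotheses of the theorem. Whenever (11) holds, we have $\hat x\ne0$ and

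$$2\langle\hat x,x\rangle\ge\|\hat x\|_2^2+\epsilon\|x\|_2^2\ge2\sqrt{\epsilon K}\,\|\hat x\|_2.$$

As $x$ is feasible in (12), the test accepts.

Suppose that $\varphi$ is unsatisfiable. By (c), every $v$ feasible in (12) has $\|v\|_2^2\le4\rho K<\epsilon K$, so the test rejects.

Finally, (2) gives normalized error at most $C\eta$ on $(K,\eta)$-signals. This implies (11) when $\eta$ is small enough. □

By Proposition 2(a), basis pursuit is stable when $\Delta\ge(4+\epsilon)K$, so the constant 4 is sharp. On the inputs of Theorem 3 we have $\Delta\ge3K$. Hence (7) shows that the solution of $P_{1,2}$ with $\tau/\lambda=\sqrt K$ has normalized error at most $62\eta$. Yet, unless NP = RP, no efficient method can guarantee a fixed improvement on the trivial estimate $\hat x=0$.

### 3.2. The Admissible Range of λ and τ

**Theorem 5.** *For every fixed $C>1$, approximating $\Delta(A)$ within a factor $C$ is NP-hard under deterministic reductions. For every fixed $\epsilon\in(0,1)$, no deterministic polynomial-time algorithm approximates $\Delta(A)$ within $2^{(\log_2N)^{1-\epsilon}}$, unless every problem in NP has a deterministic quasipolynomial-time algorithm.*

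*Proof.* Take $\ker A=V$ in Lemma 4. A satisfiable formula gives $\Delta(V)\le(1+\eta)^2K\le4K$. An unsatisfiable one gives $\Delta(V)\ge K/\rho$. Choosing $\rho$ small proves the first assertion.

For the second, we use classical Gaussian averaging to show that

$$\Delta(V\otimes V')=\Delta(V)\Delta(V'). \tag{13}$$

Rank-one matrices give the inequality "$\le$". Conversely, let $X$ have columns in $V$, rows $X_i$ in $V'$, and Frobenius norm 1. Let $s_j$ be its singular values and $g$ a standard Gaussian vector. Concavity of the square root gives

$$\mathbb E\|Xg\|_2=\mathbb E\Big(\sum_j s_j^2g_j^2\Big)^{1/2}\ge\sum_js_j^2\,\mathbb E|g_j|=\sqrt{2/\pi}.$$

Also $\mathbb E\|Xg\|_1=\sqrt{2/\pi}\sum_i\|X_i\|_2$. Since $Xg\in V$, we get $\sum_i\|X_i\|_2\ge\sqrt{\Delta(V)}$. Thus $\sum_i\|X_i\|_1\ge\sqrt{\Delta(V)\Delta(V')}$, which proves (13).

Now take $\rho=1/16$ and $k=\lceil(\log_2N)^{1/\epsilon}\rceil$. The $k$th tensor power of $V$ has quasipolynomial length $N^k$ and gap $4^k$, while $(\log_2N^k)^{1-\epsilon}\le k$. □

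By (6), the largest ratio $\tau/\lambda$ for which $P_{1,2}$ is bounded below is also NP-hard to approximate within any constant.

## 4. Realization of the Hard Instances

The construction has two parts. The first confines a vector to a neighborhood of a line, measured in the $\ell_1$-norm. The second upgrades this estimate to the $\ell_2$-norm. We write $\mathbf 1$ for the all-ones vector.

**Lemma 6.** *Fix $\rho$ as in Lemma 4 and $\xi>0$. From $\varphi$ one can compute, in deterministic polynomial time, a power of two $n_0\ge1/\rho$, a rational subspace $\mathcal Z\subseteq\mathbb R^{n_1}$, and rational linear maps $B:\mathcal Z\to\mathbb R^{n_0}$ and $m:\mathcal Z\to\mathbb R$. They satisfy $|m(z)|\le\|z\|_1$ and have these properties.*

*(a) Each satisfying assignment gives $z^*\in\mathcal Z$ with $\|z^*\|_1=m(z^*)=1$, such that $u^*=Bz^*$ is a 0–1 vector with exactly $\rho n_0$ ones.*

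*(b) If the satisfying assignment is unique and $m(z)=0$, there is a number $c$ with $|c|\le\|z\|_1$ and*

$$\|Bz-c(u^*-\rho\mathbf 1)\|_1\le\xi n_0\|z\|_1.$$

*(c) If $\varphi$ is unsatisfiable, then $\|Bz-\rho\,m(z)\mathbf 1\|_1\le\xi n_0\|z\|_1$ for all $z\in\mathcal Z$.*

The proof is in the Appendix.

**Lemma 7.** *Fix an integer $R\ge3$. Given a power of two $n_0$, one can compute, in deterministic time polynomial in $n_0$, a rational subspace $\mathcal G\subseteq\mathbb R^{n_0}\times\mathbb R^{n_2}$ with these properties.*

*(a) If $\|u\|_\infty\le1$, then $(u,\zeta)\in\mathcal G$ for some $\zeta$ with $\|\zeta\|_1\le\sqrt3$.*

*(b) If $(u,\zeta)\in\mathcal G$, $t>0$, and $\|\zeta\|_1\le t$, then*

$$\sum_{i:\,|u_i|>2t}u_i^2\le\frac{32\,t^2n_0}{R}. \tag{14}$$

*Proof.* Let $L$ be the least integer with $4^L\ge n_0$. For $0\le\ell\le L$ and $1\le j\le R$, create a group $(\ell,j)$ of $4^\ell$ positions.

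Attach to the positions $k$ pairwise independent uniform indices $i_k(\omega)\in\{1,\dots,n_0\}$, where $\omega$ is uniform on a set $\Omega$. On a second sample space, attach four-wise independent uniform signs $\chi_k$. Both spaces can be listed in polynomial time: evaluate a random polynomial of degree at most one, respectively three, over a large enough field of characteristic two, and keep the required number of bits.

Define a matrix $D$ with one row per position. It has one column for each sample $\chi$ and each choice of one sign $e_{\ell j}$ per group. The entry at position $k$ of group $(\ell,j)$ is

$$2^\ell e_{\ell j}\chi_k. \tag{15}$$

There are $2^{R(L+1)}$ choices of group signs, so $D$ has polynomial size. Let $\mathcal G$ consist of the pairs $(u,\zeta)$, with $\zeta=(\zeta_\omega/|\Omega|)_{\omega\in\Omega}$, such that

$$D\zeta_\omega=(u_{i_k(\omega)})_k\qquad\text{for every }\omega\in\Omega. \tag{16}$$

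Thus $\|\zeta\|_1=\mathbb E_\omega\|\zeta_\omega\|_1$.

For (a), let $\phi$ be any vector indexed by the positions, and let $\phi_{\ell j}$ be its part in group $(\ell,j)$. The variable $Y=\langle\phi_{\ell j},\chi\rangle$ has $\mathbb EY^2=\|\phi_{\ell j}\|_2^2$ and $\mathbb EY^4\le3\|\phi_{\ell j}\|_2^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|\phi_{\ell j}\|_2/\sqrt3$. Choosing the group signs optimally, we obtain

$$\max_{\text{columns }D_\nu}\langle\phi,D_\nu\rangle\ge\sum_{\ell,j}2^\ell\,\mathbb E|\langle\phi_{\ell j},\chi\rangle|\ge\frac1{\sqrt3}\sum_{\ell,j}2^\ell\|\phi_{\ell j}\|_2\ge\frac{\|\phi\|_1}{\sqrt3}.$$

By separation, the convex hull of the columns contains every vector of $\ell_\infty$-norm at most $1/\sqrt3$. So each system (16) has a solution of $\ell_1$-norm at most $\sqrt3$.

For (b), let $T(\omega)$ count the positions $k$ with $|u_{i_k(\omega)}|>2^{\ell+1}t$, where $\ell$ is the level of $k$. If $T(\omega)>0$, then (15) and (16) force $\|\zeta_\omega\|_1>2t$. Markov's inequality gives $\Pr(T=0)\ge1/2$. Pairwise independence gives $\operatorname{Var}T\le\mathbb ET$, so Chebyshev's inequality yields

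$$\mathbb ET=\frac R{n_0}\sum_{\ell=0}^L4^\ell\,\#\{i:|u_i|>2^{\ell+1}t\}\le2. \tag{17}$$

No entry exceeds $2^{L+1}t$ in magnitude, since it would contribute at least $R\ge3$ to (17). Hence every entry in (14) satisfies $2^{\ell+1}t<|u_i|\le2^{\ell+2}t$ for some $0\le\ell<L$. Its square is at most $16t^24^\ell$, and (14) follows from (17). □

**The Construction Algorithm**

(1) Set $\kappa=\eta\rho/12$, $\xi=\kappa^2/6$, and $R=\lceil144/\kappa^2\rceil$.

(2) Compute the objects of Lemmas 6 and 7, and put $K=\rho n_0$.

(3) Let $a(z,\zeta)$ be the concatenation of $4n_0$ copies of the vector $\kappa\cdot(z,\zeta)$.

(4) Output the subspace

$$V=\{(Bz,\ a(z,\zeta)):\ z\in\mathcal Z,\ (Bz,\zeta)\in\mathcal G\} \tag{18}$$

and the functional $m(z)$, extended linearly to the ambient space.

*Proof of Lemma 4.* Write $v=(u,a)\in V$ and $\Gamma=\|z\|_1+\|\zeta\|_1$. Then

$$\|a\|_1=4\kappa n_0\Gamma,\qquad\|a\|_2\le2\kappa\sqrt{n_0}\,\Gamma. \tag{19}$$

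A satisfying assignment gives $u=u^*$, $m=1$, and $\Gamma\le1+\sqrt3<3$. By (19), $\|a\|_1\le\eta K$ and $\|a\|_2\le\eta\sqrt K$. This proves (a).

In case (b), take a nonzero $v\in V\cap\ker m$ and put $g=u^*-\rho\mathbf 1$. In case (c), take a nonzero $v\in V$ and put $g=\mathbf 1$. In both cases $\Gamma>0$, and Lemma 6 gives

$$u=cg+e,\qquad\|cg\|_\infty\le\Gamma,\qquad\|e\|_1\le\xi n_0\Gamma.$$

Where $|u_i|\le2\Gamma$ we have $|e_i|\le3\Gamma$. Elsewhere $|e_i|\le\frac32|u_i|$. Lemma 7 with $t=\Gamma$ therefore gives

$$\|e\|_2^2\le\left(3\xi+\frac{72}R\right)n_0\Gamma^2\le\kappa^2n_0\Gamma^2. \tag{20}$$

Put $\Theta=\|g\|_1/\|g\|_2\le\sqrt{n_0}$. By (19) and (20),

$$\begin{aligned}\Theta\|v\|_2&\le\|cg\|_1+\sqrt{n_0}\,(\|e\|_2+\|a\|_2)\\&\le\|u\|_1+2\sqrt{n_0}\,\|e\|_2+\sqrt{n_0}\,\|a\|_2\\&\le\|u\|_1+4\kappa n_0\Gamma=\|v\|_1.\end{aligned}$$

In case (b), $\|g\|_1=2(1-\rho)K$ and $\|g\|_2^2=(1-\rho)K$, so $\Theta^2=4(1-\rho)K$. In case (c), $\Theta^2=n_0=K/\rho$. □

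## 5. Concluding Remarks

Stable reconstruction is possible once $\Delta>2K$. Unless NP = RP, the threshold for guaranteeing it in polynomial time is $4K$, which basis pursuit already attains. The joint $\ell_1$- and $\ell_2$-norm model does pass this threshold on nearly flat signals, but under the same assumption no efficient solver can realize that gain on all matrices.

The hard matrices are specially constructed, so these results do not limit gains on random or other structured matrices. The hard signals have a small but nonzero tail. Our argument does not establish NP-hardness at the same threshold for exactly sparse signals.

## Appendix

*Proof of Lemma 6.* Let $\varphi$ have at most $n$ variables and at most $n$ clauses, each clause having three positions. Let $h$ be the least integer with $h\ge\max\{9,2/\xi,1/\rho\}$ and $h^{h^2}\ge n$. Put

$$s=h^2,\qquad r=2s+2,\qquad d=8h.$$

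Let $\mathbb F$ be the field whose size $q$ is the least power of two with $q\ge r^{17}$. Then

$$\beta:=d/q\le r^{-16}. \tag{A.1}$$

For fixed $\rho$ and $\xi$ we have $h^2\log h=O(\log n)$. Hence $q^r$ and $q^{d^2}$ are polynomial in $n$.

A polynomial has *low degree* if its degree in each variable is less than $d$. A *flat* is a point, an axis-parallel line, or an axis-parallel plane of $\mathbb F^r$. Its *labels* are the low-degree polynomials in its free coordinates. A *check plane* is a plane whose last two coordinates are free. There are polynomially many flats and labels.

We need four auxiliary lemmas. The first two adapt standard arguments [18, 19].

**Lemma A.1.** *One can declare, in polynomial time, some labels of each check plane admissible, so that the following holds. Call a low-degree polynomial on $\mathbb F^r$ valid if it is admissible on every check plane. Valid polynomials correspond bijectively to satisfying assignments. Every other low-degree polynomial is inadmissible on at least half of the check planes.*

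*Proof.* Choose $H,\Sigma\subseteq\mathbb F$ with $|H|=h$ and $|\Sigma|=8$, and identify $\Sigma$ with $\{0,1\}^3$. Index the clauses by distinct elements of $H^s$, and do the same for the variables.

Describe an assignment by two functions $U,W:H^s\to\Sigma$. At a clause, $U$ lists satisfying values for its three positions. At a variable, $W$ is $000$ or $111$. Both are $000$ at unused indices. Whenever a variable occupies a position of a clause, $U$ and $W$ must agree in that position. Altogether, each $X=(X',X'')\in H^{2s}$ has a set of allowed pairs $(U(X'),W(X''))$, and the solutions correspond bijectively to satisfying assignments.

Extend $U$ and $W$ to polynomials of degree less than $h$ in each variable. Define

$$\Phi_1=\prod_{a\in\Sigma}(U-a),\qquad\Phi_2=\prod_{a\in\Sigma}(W-a),\qquad\Phi_3=\Psi(X,U,W).$$

Here $\Psi$ interpolates the indicator of the forbidden triples on $H^{2s}\times\Sigma^2$. It has degree less than $h$ in each $X_i$, and at most 7 in each of its last two arguments. The $\Phi_k$ have low degree in $X$, and they all vanish on $H^{2s}$ exactly when $(U,W)$ is a solution.

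Let $\Pi(t)=\prod_{a\in H}(t-a)$. Successive division shows that this vanishing is equivalent to

$$\Phi_k=\sum_{i=1}^{2s}\Pi(X_i)Q_{k,i}(X),\qquad k=1,2,3, \tag{A.2}$$

where $Q_{k,i}$ has low degree, and degree less than $h$ in $X_j$ for $j<i$. The quotients are unique. Indeed, in a representation of zero, the degree in $X_1$ forces the first quotient to vanish, then the degree in $X_2$ forces the second to vanish, and so on.

List $U,W$ and the quotients as $G_1,\dots,G_{6s+2}$. Their degree restrictions have the form $\deg_{X_j}G_\nu<e_{\nu j}\le d$, where $e_{\nu j}=1$ expresses independence of $X_j$. Introduce

$$G'_\nu=G_\nu\prod_jX_j^{d-e_{\nu j}}. \tag{A.3}$$

The restrictions hold exactly when every $G'_\nu$ has low degree.

Fix a $d\times d$ grid in the last two coordinates. A low-degree polynomial $P$ on $\mathbb F^r$ is equivalent to its $d^2$ restrictions to the grid points, each a low-degree polynomial in $X$. Read $12s+4\le d^2$ of them as the $G_\nu$ and $G'_\nu$. Declare a label of the check plane at $X$ admissible if its grid values satisfy (A.2) and (A.3) at $X$, and its remaining grid values are zero.

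For any low-degree $P$, each of these conditions is a polynomial equation in $X$ of total degree at most $15dr<q/2$. Suppose that $P$ is admissible on more than half of the check planes. By the Schwartz–Zippel bound, all the equations hold identically. So $P$ is valid and is the unique encoding of a satisfying assignment. □

**Lemma A.2.** *Put $\vartheta=1/(12d)$ and let $k\le r$. Let $F,F_1,\dots,F_k:\mathbb F^k\to\mathbb F$, where $F_i$ has degree less than $d$ on every line in direction $i$. If*

$$\mathcal E:=\sum_{i=1}^k\Pr(F\ne F_i)\le(1-\beta)^k\vartheta,$$

*then some low-degree polynomial $P$ satisfies $\Pr(F\ne P)\le4\vartheta$.*

*Proof.* For $k=1$ take $P=F_1$. For $k>1$, let $\mathcal E_t$ be the same sum conditioned on $X_k=t$. The $d$ smallest values of $\mathcal E_t$ are at most $\mathcal E/(1-\beta)$. By induction, each of these $d$ slices carries a low-degree polynomial differing from $F$ on a fraction at most $4\vartheta$. It differs from $F_k$ on a fraction at most $5\vartheta$.

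Interpolate these polynomials in $X_k$ to obtain $P$. Then $P=F_k$ on all but a fraction $5d\vartheta$ of the lines in direction $k$. Hence $\nu:=\Pr(F\ne P)\le5d\vartheta+\vartheta\le1/2$.

For a line $b$ in direction $i$, let $\nu_b$ and $\varepsilon_b$ be the fractions of its points where $F\ne P$ and $F\ne F_i$. If $F_i=P$ on $b$, then $\nu_b=\varepsilon_b$. Otherwise $1-\nu_b\le\varepsilon_b+\beta$. In both cases $\nu_b(1-\nu_b)\le\varepsilon_b+\beta$.

The Efron–Stein inequality bounds a variance on a product space by the sum of the mean variances along the coordinates. It gives $\nu(1-\nu)\le\mathcal E+k\beta\le2\vartheta$. Thus $\nu\le4\vartheta$. □

A *weight system* $\mu$ assigns a real number $\mu_b(f)$ to each flat $b$ and label $f$. It must vanish on inadmissible labels, and for flats $b'\subset b$ it must satisfy

$$\mu_{b'}(g)=\sum_{f:\ f|_{b'}=g}\mu_b(f). \tag{A.4}$$

Let $\|\mu\|$ be the mean of $\|\mu_b\|_1$ over all planes. By (A.4), $\|\mu_{b'}\|_1\le\|\mu_b\|_1$. The total weight $m(\mu)=\sum_f\mu_b(f)$ is the same on all flats, so $|m(\mu)|\le\|\mu\|$.

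Put $\gamma=1/r$. Given a threshold $\theta\in[\gamma,2\gamma]$, call a label *heavy* if $|\mu_b(f)|>\theta$. Call an inclusion $b'\subset b$ *good* if restriction is a bijection from the heavy labels of $b$ onto those of $b'$.

**Lemma A.3.** *Let $b$ be a line or a plane. Obtain $b'$ by giving a specified free coordinate a uniform random value, and let $\theta$ be independent and uniform on $[\gamma,2\gamma]$. Then, for every label $f$ of $b$,*

$$\mathbb E\,|\mu_{b'}(f|_{b'})-\mu_b(f)|\le\beta\|\mu_b\|_1, \tag{A.5}$$

$$\mathbb E\,\big|\|\mu_{b'}\|_\infty-\|\mu_b\|_\infty\big|\le\sqrt\beta\,\|\mu_b\|_1, \tag{A.6}$$

$$\Pr(b'\subset b\text{ is not good})\le\sqrt\beta\,\|\mu_b\|_1/\gamma. \tag{A.7}$$

*Proof.* Two distinct labels have the same restriction with probability at most $\beta$. This gives (A.5).

Among the labels restricting to $g$, let $A_g$ be the largest absolute weight and $S_g$ the sum of the other absolute weights. Then $\big||\mu_{b'}(g)|-A_g\big|\le S_g$. Moreover,

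$$\Xi:=\sum_gS_g(A_g+S_g)\le\sum_{f\ne f',\ f|_{b'}=f'|_{b'}}|\mu_b(f)||\mu_b(f')|,$$

where the sum is over ordered pairs. Therefore $\mathbb E\,\Xi\le\beta\|\mu_b\|_1^2$. Since $\max_gS_g\le\sqrt\Xi$, we obtain (A.6).

For (A.7), fix $b'$. The inclusion is good if, for every $g$, the number of heavy labels restricting to $g$ is one when $g$ is heavy and zero otherwise. For a given $g$, this fails with probability at most $S_g(A_g+S_g)/\gamma^2$ over $\theta$:

- If $A_g+S_g\le\gamma$, none of the labels involved is heavy.
- If $S_g\ge\gamma$, the bound is at least 1.
- Otherwise only the largest label restricting to $g$ can be heavy. Failure then requires $\theta$ to lie between $A_g$ and $|\mu_{b'}(g)|$, which has probability at most $S_g/\gamma$.

The probability in (A.7) is thus at most $\min\{1,\beta\|\mu_b\|_1^2/\gamma^2\}$, which gives the claim. □

Below, $p$ and $p'$ are independent uniform points of $\mathbb F^r$.

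**Lemma A.4.** *If $\mathbb E\,\mu_p(P(p))=0$ for every valid polynomial $P$, then $\mathbb E\|\mu_p\|_2\le2\|\mu\|/\sqrt r$.*

*Proof.* Normalize $\|\mu\|=1$. Then $\mathbb E\|\mu_p\|_1\le1$. The mean of $\|\mu_b\|_1$ over flats with any prescribed free coordinates is at most $r^2$.

*Step 1: every low-degree polynomial has small weight.* Fix a low-degree $P$ and put $\psi(p)=\mu_p(P(p))$. Change $p$ into $p'$ one coordinate at a time, and apply (A.5) at both ends of each step. This gives

$$\mathbb E|\psi(p)-\psi(p')|\le2r^3\beta.$$

If $P$ is valid, then $\mathbb E\psi=0$, so $\mathbb E|\psi|\le2r^3\beta$.

Otherwise, let $\mathcal I$ be the union of the check planes on which $P$ is inadmissible. It contains at least half of all points. Two applications of (A.5) give $\mathbb E|\psi(p')|\mathbf 1_{\mathcal I}(p')\le2r^2\beta$. Hence

$$\tfrac12\mathbb E|\psi|\le\mathbb E|\psi(p)|\mathbf 1_{\mathcal I}(p')\le2r^3\beta+2r^2\beta.$$

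In both cases,

$$\mathbb E|\mu_p(P(p))|\le8r^3\beta<\gamma/2. \tag{A.8}$$

*Step 2: transporting a heavy label.* Suppose, for a contradiction, that $\mathbb E\|\mu_p\|_\infty>4\gamma$. The same coordinatewise argument with (A.6) gives

$$\mathbb E\big|\|\mu_p\|_\infty-\|\mu_{p'}\|_\infty\big|\le2r^3\sqrt\beta.$$

By Markov's inequality and (A.1), at least half of the points satisfy $\|\mu_p\|_\infty>2\gamma$.

Let path $i$ lead from $p$ to $p'$ by changing the coordinates in the order $1,\dots,i-1,i+1,\dots,r,i$. It arises from path $r$ by exchanging $i$ successively with $i+1,\dots,r$. Each exchange replaces two sides of a square in an axis-parallel plane by the other two sides. There are $\binom r2$ squares in total, and every step of every path is a side of one of them.

Each square involves four inclusions of a line in a plane and eight inclusions of a point in a line. In each inclusion, the larger flat is uniform among flats with its free coordinates, and the smaller one is distributed as in Lemma A.3. By (A.7), all these inclusions are good except with probability at most

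$$6r^2\cdot r^2\sqrt\beta/\gamma\le6r^{-3}.$$

We can therefore fix $\theta$ and $p$ so that $p$ has a heavy label $a$, and the failure probability over $p'$ is at most $12r^{-3}$.

Along a step whose two inclusions are good, we transport a heavy label by lifting it to the line and evaluating at the other end. Consider a square whose twelve inclusions are good. Every heavy label at a corner comes from a unique heavy label of the plane, and transport along any side follows that label. So the two routes around the square agree.

*Step 3: obtaining a polynomial.* Define $F_i(p')$ by transporting $a$ along the first $r-1$ steps of path $i$, lifting it to the last line, and evaluating at $p'$. If one of the inclusions needed before this final evaluation is not good, put $F_i(p')=0$. Those inclusions do not depend on $p'_i$. Hence $F_i$ has degree less than $d$ on each line in direction $i$.

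For all but a fraction $12r^{-3}$ of the points $p'$, the values $F_1(p'),\dots,F_r(p')$ coincide and are heavy. With $F=F_r$, this gives

$$\mathcal E\le12r^{-2}\le\frac1{24d}\le(1-\beta)^r\vartheta,$$

where the middle inequality uses $h\ge9$. Lemma A.2 now supplies a low-degree $P$ such that $P(p')$ is heavy on a fraction at least $1-4\vartheta-12r^{-3}\ge1/2$ of the points. This contradicts (A.8).

Thus $\mathbb E\|\mu_p\|_\infty\le4/r$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\mu_p\|_2\le\big(\mathbb E\|\mu_p\|_1\ \mathbb E\|\mu_p\|_\infty\big)^{1/2}\le2/\sqrt r.\qquad\square$$

We now finish the proof of Lemma 6. Represent a weight system by the vector $z$ of its plane weights divided by the number of planes. These vectors form a rational subspace $\mathcal Z$, and $\|z\|_1=\|\mu\|$. Set $m(z)=m(\mu)$.

Choose $E\subset\mathbb F$ with $|E|=\rho q$. Put $n_0=q^{r+2}$ and define

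$$(Bz)_{p,\alpha,\alpha'}=\sum_{a\in\mathbb F}\mu_p(a)\,\mathbf 1_E(\alpha a+\alpha'),\qquad p\in\mathbb F^r,\quad\alpha,\alpha'\in\mathbb F.$$

For uniform $(\alpha,\alpha')$, the indicators are pairwise independent with mean $\rho$. So, for fixed $p$, this sum has mean $\rho\,m(z)$ and variance $\rho(1-\rho)\|\mu_p\|_2^2$. Consequently,

$$\|Bz-\rho\,m(z)\mathbf 1\|_1\le\tfrac12n_0\,\mathbb E\|\mu_p\|_2. \tag{A.9}$$

For a valid polynomial $P^*$, let $\mu^*$ put weight one on $P^*|_b$ and zero on the other labels of each flat $b$. The corresponding vector $z^*$ satisfies (a).

If $\varphi$ is unsatisfiable, the hypothesis of Lemma A.4 is vacuous. Then (A.9) gives (c), because $2/\sqrt r\le\xi$.

Finally, suppose that $P^*$ is the only valid polynomial and $m(z)=0$. Put $c=\mathbb E\,\mu_p(P^*(p))$, so that $|c|\le\|z\|_1$. The system $\mu-c\mu^*$ satisfies the hypothesis of Lemma A.4. It has total weight $-c$ and norm at most $2\|z\|_1$. Applying Lemma A.4 and (A.9) to it yields

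$$\|Bz-c(u^*-\rho\mathbf 1)\|_1\le\frac{2n_0}{\sqrt r}\|z\|_1\le\xi n_0\|z\|_1,$$

which is (b). □
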